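# On the smoothness and approximation rates of Kolmogorov networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov's superposition theorem writes every continuous function of $d$ variables as a two-layer network of width $2d+1$ whose inner functions do not depend on the target. Several results in deep learning theory use it to lessen or break the curse of dimensionality, assuming that the outer functions are Lipschitz or Hölder. It has remained open which targets satisfy this assumption, and what rate these networks achieve on smooth targets.

We show that, for the classical inner functions, **the only Lipschitz targets with Hölder outer functions are the constants**. This covers every choice of outer functions and every $d\ge2$. With Lorentz's inner functions, approximating any nonconstant Lipschitz target to uniform accuracy $\varepsilon$ requires $\exp(c\varepsilon^{-1/2})$ spline knots. With the constructive Sprecher–Köppen inner functions, the necessary and sufficient size is a tower of exponentials of height $\Theta(\log(1/\varepsilon))$, even if the outer functions are ReLU networks of arbitrary depth. Finally, if the inner functions are monotone and shared across coordinates, a generic $C^{d-1}$ target has no representation with Hölder outer functions and fewer than $2^{d-1}$ terms, even with inner functions adapted to it.

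## 1 Introduction

Kolmogorov [1] proved that there are continuous increasing functions $\phi_{qp}$ such that every continuous $f:[0,1]^d\to\mathbb R$ can be written as

$$
f(x)=\sum_{q=1}^{W}g_q\Big(\sum_{p=1}^d\phi_{qp}(x_p)\Big),\qquad W=2d+1, \tag{1}
$$

with continuous outer functions $g_q$. Hecht-Nielsen [2] read this as a neural network, and it motivates the Kolmogorov–Arnold network (KAN) architecture [3]. Since the inner functions are universal, (1) reduces multivariate regression to fitting an additive model. Whether that reduction is useful depends on the regularity of the $g_q$, which is at the heart of the debate over the theorem's relevance to learning [4, 5].

Montanelli and Yang [6] obtain networks of size $\varepsilon^{-O(\log d)}$, and Lai and Shen [7, 8] obtain dimension-independent spline rates, for classes of targets defined through their outer functions. Lai and Shen [7] state the characterization of the targets with moderate outer functions as an open problem. Schmidt-Hieber [9] notes that it is unclear whether the approach of [6] can give optimal rates for Hölder targets.

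We settle both questions for all Lipschitz targets. The difficulty is that outer functions are far from unique. Kolmogorov's iteration produces rough ones, but a different procedure, such as training, might produce better ones. We show that none does, even for $f(x)=x_1$.

The proof rests on a conditioning estimate. One can move the input so that a single inner sum changes by $r$ while the others change by $O(r^d)$. An oscillation of one outer function at scale $r$ must therefore appear in the output, or be cancelled by another outer function at a much finer scale. Hölder functions decay too quickly to sustain such cancellations. They inherit the regularity of the target, and this is incompatible with the flatness of the inner functions.

**Our contribution.**

- We prove that no nonconstant Lipschitz function has Hölder outer functions in the constructions of Kolmogorov, Lorentz, or Sprecher and Köppen. For the last of these we find the exact Hölder exponent of the target above which the obstruction applies.
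- We prove an exponential lower bound on the width needed for Hölder outer functions with arbitrary shared monotone inner functions.
- We show that the outer layer is well conditioned modulo constants, and deduce superpolynomial lower bounds for every individual nonconstant Lipschitz target. For the Sprecher–Köppen network we give an upper bound of the same tower type.

## 2 Prior Work

Lorentz [10] and Sprecher [11] showed that the inner functions in (1) can be shared across coordinates. Sprecher's explicit inner function was corrected by Köppen [12] and analyzed by Braun and Griebel [13]. Fridman [14] obtained Lipschitz inner functions. Quantitative results for standard smoothness classes modify the representation: Schmidt-Hieber [9] obtains Hölder outer functions using a discontinuous inner function, while Song et al. [15] let the number of terms grow with the accuracy. The rates in [3, 6, 7, 8] assume a suitably regular representation.

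The negative results we know are of two kinds. Vitushkin and Henkin [16] rule out universal $C^1$ inner functions, which says nothing about the inner functions that do work. Entropy arguments [10, 17] show that the Hölder exponent of the outer functions cannot exceed $s/d$ for all targets in $C^s$. They give polynomial worst-case lower bounds on size, but exclude no smaller exponent and do not apply to a prescribed smooth target. Rough outer functions for linear targets were observed numerically in [7].

Our conditioning estimate has two close predecessors. Wang et al. [18] show that a single spline KAN layer is well conditioned, uniformly in the grid, modulo the directions that redistribute constants. For sums of ridge functions, smoothness passes from the sum to the summands by a finite-difference argument [19, 20]. We apply that argument to linearizations of the inner functions. We also use the halving argument for witness sets [21] and the counting method of [17].

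## 3 Representation and Smoothness

Throughout, $d\ge2$ and $K\subset(0,1)^d$ is a closed box with nonempty interior. We write $\|\cdot\|_K$ for the uniform norm, $\operatorname{osc}$ for oscillation, and $\omega(g,r)$ for the modulus of continuity. Lower bounds on $K$ imply the same bounds on $[0,1]^d$.

### 3.1 Review of Kolmogorov networks

**Architecture.** Given inner functions $\phi_{qp}$, put

$$
\Psi_q(x)=\sum_{p=1}^d\phi_{qp}(x_p),\qquad Sg=\sum_{q=1}^W g_q\circ\Psi_q .
$$

Each $g_q$ is a continuous function on the range of $\Psi_q$. Versions with one common outer function are a special case.

**Kolmogorov systems.** The classical constructions share the following structure. Fix $b>1$, $\vartheta\in(0,1)$ and shifts $\tau_{qk}$. The *$q$-intervals* of level $k$ are

$$
[\tau_{qk}+jb^{-k},\ \tau_{qk}+(j+\vartheta)b^{-k}],\qquad j\in\mathbb Z .
$$

The open intervals between them are *$q$-gaps*, and products of $d$ $q$-intervals are *$q$-cubes*. Continuous strictly increasing functions $\phi_{qp}$, with $W\ge3$, form a *Kolmogorov system* if the following hold at every sufficiently large level.

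- **(K1)** Gaps belonging to different $q$ are disjoint.
- **(K2)** Distinct $q$-cubes contained in $(0,1)^d$ have disjoint images under $\Psi_q$.

These are the properties that the constructions in [1] and [10, Chapter 11] arrange in order to prove (1). Lorentz's inner functions, which are used in [7, 8], are also Hölder continuous.

**The Sprecher–Köppen system.** We use the parameters of [6]:

$$
W=2d+1,\quad \gamma=2d+2,\quad a=\frac1{\gamma(\gamma-1)},\quad \beta(k)=\frac{d^k-1}{d-1},
$$

together with $\lambda_1=1$ and $\lambda_p=\sum_{r\ge1}\gamma^{-(p-1)\beta(r)}$ for $p\ge2$. Set $\psi(x)=x$ on $\gamma^{-1}\mathbb Z$. For $k\ge2$ and $x\in\gamma^{-(k-1)}\mathbb Z$, set

$$
\psi(x+i\gamma^{-k})=\psi(x)+i\gamma^{-\beta(k)},\qquad 0\le i\le\gamma-2 .
$$

At $i=\gamma-1$, take the average of the values at the two neighbouring points of $\gamma^{-k}\mathbb Z$. The function $\psi$ extends to a Hölder function with exponent $\log_\gamma2$. The inner functions are

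$$
\phi_{qp}(x)=\lambda_p\,\psi(x+(q-1)a).
$$

They form a Kolmogorov system; see Lemma A.3.

### 3.2 Outer functions in the classical constructions

Let $\log^*t$ be the number of logarithms needed to bring $t$ to at most $1$. We treat two settings together, each with a function $L$ defined for $t\ge3$.

| Setting | Inner functions | Nonconstant target $f$ on $K$ | $L(t)$ |
|---|---|---|---|
| I | any Kolmogorov system | Lipschitz ($\sigma=1$) | $(\log t)^{\log(W-1)/\log d}$ |
| II | Sprecher–Köppen | $\sigma$-Hölder, $\log_\gamma2<\sigma\le1$ | $(2d)^{\log^*t}$ |

**Theorem 3.1.** *In either setting there is $c>0$, depending on $f$, $K$ and the inner functions, such that for all continuous $g_1,\dots,g_W$ and all $t\ge3$,*

$$
\|f-Sg\|_K+\max_q\omega(g_q,1/t)\ \ge\ \frac{c}{L(t)} .
$$

Since $L$ grows more slowly than every power, taking $Sg=f$ gives the following.

**Corollary 3.2.** *For any Kolmogorov system, a Lipschitz function on $[0,1]^d$ has a representation $f=Sg$ with outer functions of some positive Hölder exponent if and only if it is constant.*

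Thus the Kolmogorov–Lipschitz and Kolmogorov–Hölder classes of [7, 8], although dense in $C([0,1]^d)$, contain no nonconstant $C^1$ function. The same holds for the class $K_C$ of [6], whose outer functions are Lipschitz by [6, equation (8)].

**Remark 3.3.** The threshold in Setting II is sharp. The function $\Psi_1$ is nonconstant, has Hölder exponent $\log_\gamma2$, and has linear outer functions.

### 3.3 Other inner functions

One might hope to remove the obstruction by redesigning the inner functions. The next theorem does not assume (K1) or (K2).

Call the inner functions *shared* if $\phi_{qp}=\lambda_p\phi_q$, where $\lambda_p>0$ and each $\phi_q$ is continuous and nondecreasing. This is the form used by Lorentz and Sprecher. Call them *nondegenerate* if they are continuous and strictly increasing and, for each $p$, no two of $\phi_{1p},\dots,\phi_{Wp}$ are affinely related on any interval.

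**Theorem 3.4.** *There is a residual set of $f\in C^{d-1}([0,1]^d)$ with the following property. If $f=Sg$ with shared or nondegenerate inner functions, and every $g_q$ is Hölder with some positive exponent, then*

$$
W\ge2^{d-1}.
$$

*The inner functions may depend on $f$.*

For $d\ge5$ we have $2d+1<2^{d-1}$. In these dimensions, therefore, no Lorentz–Sprecher theorem with monotone inner functions, Lipschitz ones included, can supply Hölder outer functions for all $C^{d-1}$ targets.

## 4 Conditioning and Approximation Rates

Theorem 3.1 does not by itself exclude small approximants with very steep pieces. To cover these, let $\mathcal M_G$ consist of the tuples $g$ in which each $g_q$ is continuous and has at most $G$ monotone pieces. A spline of degree $\ell\ge1$ with $n$ polynomial pieces has at most $\ell n$ monotone pieces, whatever its knots and coefficients.

### 4.1 Conditioning of the outer layer

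**Theorem 4.1.** *Consider a Kolmogorov system with Hölder inner functions, with $L$ as in the corresponding setting. For every closed box $K'\subset\operatorname{int}K$ there is $C$ such that*

$$
\max_q\operatorname{osc}(g_q\circ\Psi_q;K')\ \le\ C\,L(G)\operatorname{osc}(Sg;K)
$$

*for all $G\ge3$ and $g\in\mathcal M_G$.*

Oscillations appear because constants can be moved between the $g_q$ without changing $Sg$. Apart from this, cancellation between the terms is limited to a factor of order $L(G)$.

### 4.2 Approximation rates

Define $E_G(f)=\inf_{g\in\mathcal M_G}\|f-Sg\|_K$.

**Theorem 4.2.** *In Setting I with Hölder inner functions,*

$$
E_G(f)\ge c\,(\log G)^{-\log(W-1)/\log d}\qquad(G\ge3).
$$

*In Setting II,*

$$
c\Big(\frac1{2d}\Big)^{\log^*G}\ \le\ E_G(f)\ \le\ C\Big(\frac{2d+1}{2d+2}\Big)^{\log^*G}\qquad(G\ge3),
$$

*and linear splines with at most $G$ pieces achieve the upper bound. The positive constants $c,C$ do not depend on $G$.*

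For $W=2d+1$ the exponent in the first bound is at most $2$. Accuracy $\varepsilon$ then requires $G\ge\exp(c\varepsilon^{-1/2})$ for small $\varepsilon$.

**Corollary 4.3.** *In Setting II, let $N(\varepsilon)$ be the least number of neurons needed to achieve $\|f-Sg\|_K\le\varepsilon$ when the $g_q$ are ReLU networks with arbitrary depth and weights. Then*

$$
\log^*N(\varepsilon)=\Theta(\log(1/\varepsilon))\qquad(\varepsilon\to0).
$$

*For fixed $\ell$, the lower bound also holds for $\mathrm{ReLU}^\ell$ networks. It holds as well for KANs with degree-$\ell$ splines and no SiLU term, with size measured by the product of width, depth and grid size.*

**Remark 4.4.** These bounds concern the uniform norm and a fixed inner layer. They do not apply to KANs whose inner functions are refitted as the accuracy increases.

## 5 Concluding Remarks

The regularity assumption behind the fast rates for classical Kolmogorov networks fails for every nonconstant smooth target. The true cost of uniform approximation is superpolynomial, and for the standard constructive version it is a tower of exponentials. Changing shared monotone inner functions cannot restore Hölder regularity for all $C^{d-1}$ targets at subexponential width.

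We have not shown that the logarithmic rate in Setting I is attained, nor described the rough targets that do have Hölder outer functions. Theorem 3.4 does not cover nonmonotone inner functions, or unshared systems that locally repeat an inner function across terms.

## A Proofs

### A.1 Localization

Our estimates bound one outer function in terms of the others, evaluated at different points. To iterate them, we need intervals that these points never leave.

**Lemma A.1.** *Let the inner functions be continuous and strictly increasing on the sides of an open box $B$. Suppose no two $\Psi_q$ are affinely related on a nonempty open subset of $B$. Let $K'\subset B$ be compact. Then there are compact intervals $T_q$ with $\Psi_q(K')\subset\operatorname{int}T_q$. Moreover, for each $q$ there are finitely many open boxes $U=U'\times U_d$ with $\overline U\subset B$, called windows for $q$, such that:*

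*(a) $\Psi_{q'}(\overline U)\subset\operatorname{int}T_{q'}$ for every $q'\ne q$.*

*(b) Every $t\in T_q$ is served by a window, meaning that for each $y\in U'$ there is $z\in U_d$ with $\Psi_q(y,z)=t$.*

*Proof.* **Step 1.** For $j\ne n$, every open box in $B$ contains points $x',x''$ with

$$
\Psi_j(x')>\Psi_j(x''),\qquad \Psi_n(x')<\Psi_n(x''). \tag{2}
$$

Suppose some box contains no such pair. Equal values of $\Psi_j$ then force equal values of $\Psi_n$, since otherwise a small increase of one point would give (2). Hence $\Psi_n=H\circ\Psi_j$ on the box.

Fix $x_3,\dots,x_d$ and use $u=\phi_{j1}(x_1)$ and $v=\phi_{j2}(x_2)$ as variables. We obtain $H(u+v+c)=P(u)+R(v)$ with $P,R$ continuous. For small $h$, the difference $P(u+h)-P(u)=R(v+h)-R(v)$ is independent of $u$, so $P$ is affine. Thus $H$ is affine on an open interval, contrary to the hypothesis.

**Step 2.** Let $B^+$ consist of the points of $B$ that exceed every point of $K'$ in every coordinate. We find $x^1,\dots,x^W\in B^+$ with

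$$
\Psi_q(x^q)>\Psi_q(x^{q'})\qquad(q'\ne q).
$$

Suppose $x^1,\dots,x^{n-1}$ work for the first $n-1$ functions. Choose $j<n$ maximizing $\Psi_n(x^j)$, and increase $x^j$ slightly to make it the unique maximizer. All these strict inequalities persist when $x^j$ is replaced by any point of a small box around it. Choose $x',x''$ in that box as in (2), and set $x^j=x'$ and $x^n=x''$. This completes the induction.

Symmetrically, there are points $w^q$ below $K'$ with $\Psi_q(w^q)<\Psi_q(w^{q'})$ for $q'\ne q$.

**Step 3.** Put $T_q=[\Psi_q(w^q),\Psi_q(x^q)]$. All the inner sums increase along the segment from $w^q$ to $x^q$. On this segment, $\Psi_q$ takes every value $t\in T_q$, while each other $\Psi_{q'}$ stays in $\operatorname{int}T_{q'}$.

Around the point with $\Psi_q=t$, take a box satisfying (a). Keep $U_d$ fixed and shrink $U'$. By strict monotonicity and the intermediate value theorem, the resulting box serves a neighbourhood of $t$. Compactness of $T_q$ finishes the proof. ∎

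### A.2 Properties of the inner functions

For a Kolmogorov system, let

$$
m_k=\max_{q,p}\sum_I|\phi_{qp}(I)|,
$$

where $I$ runs over the $q$-intervals of level $k$ contained in $(0,1)$ and $|\cdot|$ denotes length.

**Lemma A.2.** *We have $m_k\le Cb^{-(d-1)k}$. Every $\phi_{qp}$ has derivative zero almost everywhere, and no two $\Psi_q$ are affinely related on a nonempty open set.*

*Proof.* There are $n\ge b^k-2$ such intervals for each $q$. The image of a cube with $p$-th side $I$ has length at least $|\phi_{qp}(I)|$. By (K2), $n^{d-1}\sum_I|\phi_{qp}(I)|$ is at most the length of the range of $\Psi_q$. This gives the first claim.

Let $Z_k$ be the union of these intervals. For every $u\in L^1(0,1)$ we have $\int_{Z_k}u\to\vartheta\int_0^1u$, as follows by approximation with step functions. Since $0\le\int_{Z_k}\phi'_{qp}\le m_k\to0$, the second claim follows.

An affine relation between $\Psi_q$ and $\Psi_{q'}$ would give $\phi_{q'1}=\lambda\phi_{q1}+c$ on a nondegenerate compact interval $J\subset(0,1)$, with $\lambda>0$. By (K1), the $q$-intervals and $q'$-intervals together cover $J$. Then $|\phi_{q1}(J)|\le(1+1/\lambda)m_k\to0$, contradicting strict monotonicity. ∎

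The next lemma collects facts essentially contained in [6, 13]. We include a proof of the form we need.

**Lemma A.3.** *The Sprecher–Köppen functions form a Kolmogorov system with $b=\gamma$ and Hölder exponent $\log_\gamma2$. For large $k$ we have $m_k\le C\gamma^{-d^k}$, and the images in (K2) are at distance at least $c\gamma^{-d\beta(k)}$.*

*Proof.* Call $[j\gamma^{-k},(j+1)\gamma^{-k}]$ a cell of level $k$. Suppose $\psi$ has increment $\Delta$ on a cell of level $k-1$. Its first $\gamma-2$ children have increment $\gamma^{-\beta(k)}$, and its last two have increment

$$
\tfrac12\big(\Delta-(\gamma-2)\gamma^{-\beta(k)}\big).
$$

By induction, all level-$k$ increments lie in $[\gamma^{-\beta(k)},2^{-k}]$. As $\gamma$ is even, they are integer multiples of $\gamma^{-\beta(k)}$. So $\psi$ is strictly increasing and has the stated Hölder exponent. Also $\psi(x+1)=\psi(x)+1$.

Take $\vartheta=(\gamma-2)/(\gamma-1)$ and $\tau_{qk}=-(q-1)a$. Since $\gamma^ka\equiv1/(\gamma-1)\pmod 1$, the $q$-gaps are given by

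$$
\gamma^kx\in\Big(-\frac q{\gamma-1},-\frac{q-1}{\gamma-1}\Big)\pmod 1 .
$$

These are disjoint for $1\le q\le W=\gamma-1$, which proves (K1).

Because $\vartheta\gamma^{-k}=\sum_{r>k}(\gamma-2)\gamma^{-r}$, the increment of $\psi$ on $[j\gamma^{-k},(j+\vartheta)\gamma^{-k}]$ is

$$
\ell_k=(\gamma-2)\sum_{r>k}\gamma^{-\beta(r)} .
$$

The bound on $m_k$ follows from $\beta(k+1)\ge d^k+k$.

For (K2), put $Q=\gamma^{\beta(k)}$, so that $\gamma^{-\beta(k+1)}=Q^{-d}/\gamma$. The values of $\Psi_q$ at the lower corners of two distinct cubes in $(0,1)^d$ differ by $\sum_p\lambda_pa_p/Q$, where the integers $a_p$ are not all zero and satisfy $|a_p|<Q$.

Truncating the series for $\lambda_p$ at $r=k$ gives $c_p/Q^{p-1}$ with $c_p\equiv1\pmod\gamma$. If $p$ is the largest index with $a_p\ne0$, the truncated difference is $Q^{-p}(a_pc_p+Qn)$ for an integer $n$. It is nonzero because $Q\nmid a_pc_p$, so its modulus is at least $Q^{-d}$. The truncation error is at most $(1+o(1))Q^{-d}/\gamma$.

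The exponents $(p-1)\beta(r)$, for $2\le p\le d$ and $r\ge1$, are distinct positive integers. Hence $\sum_p\lambda_p\le\gamma/(\gamma-1)$, and each cube has an image of length

$$
\ell_k\sum_p\lambda_p\le(1+o(1))\,\frac{\gamma-2}{\gamma-1}\,Q^{-d}.
$$

The two images are therefore at distance at least $\big(\frac1{\gamma(\gamma-1)}-o(1)\big)Q^{-d}$. ∎

### A.3 The main estimate

Fix a Kolmogorov system and apply Lemma A.1 with $B=\operatorname{int}K$. Put $A=W-1$ and

$$
\Omega(r)=\max_q\omega(g_q|_{T_q},r).
$$

Let $V$ be the largest total variation of any $g_q$ on $T_q$. Moduli of $Sg$ are taken on $K$.

**Lemma A.4.** *There are $c,C,C_1,\bar r>0$, independent of $g$, such that for $0<r\le\bar r$,*

$$
\Omega(r)\le\omega(Sg,Cr)+A\,\Omega(\theta(r)). \tag{3}
$$

*Here $\theta(r)=C_1r^d$ in general, and $\theta(r)=\exp(-r^{-c})$ for the Sprecher–Köppen system. If the inner functions are $\alpha$-Hölder, then also*

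$$
\Omega(r)\le\omega(Sg,Cr)+Cr^\alpha V. \tag{4}
$$

*Proof.* Let $\mu>0$ be the minimum of $|\phi_{q1}(U_1)|$ over all $q$ and all windows $U=U_1\times\dots\times U_d$ for $q$. Let $k$ be the largest integer with $r\le\mu b^{-k}/12$, so that $b^{-k}\le Cr$. For small $\bar r$, the level $k$ is so large that $m_k\le\mu/8$, every side of every window meets a gap of each family, and every cube meeting $K$ lies in $(0,1)^d$.

Fix $q$ and $t,t+h\in T_q$ with $0<h\le r$. Take a window serving $t$, and fix $x_p\in U_p$ in a $q$-gap for $1<p<d$. For $s\in\phi_{q1}(U_1)$, put $u(s)=\phi_{q1}^{-1}(s)$, and let $z(s)\in U_d$ be determined by

$$
\Psi_q(x(s))=t,\qquad x(s)=(u(s),x_2,\dots,x_{d-1},z(s)).
$$

Thus $\phi_{qd}(z(s))=\text{const}-s$. Call $s$ *good* if $s+h\in\phi_{q1}(U_1)$, the interval $[u(s),u(s+h)]$ lies in a $q$-gap, and $z(s)$ lies in a $q$-gap. These three conditions fail on sets of measure at most $h$, $m_k+(b^k+1)h$ and $m_k$, respectively. The total is at most $2m_k+3b^kr\le\mu/2$. So the good set has measure at least $\mu/2$.

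For good $s$, obtain $x'(s)\in U$ from $x(s)$ by replacing $u(s)$ with $u(s+h)$. Then $\Psi_q(x'(s))=t+h$ and $|x'(s)-x(s)|\le b^{-k}$. Consequently,

$$
|g_q(t+h)-g_q(t)|\le\omega(Sg,Cr)+\sum_{q'\ne q}\big|g_{q'}(\Psi_{q'}(x'(s)))-g_{q'}(\Psi_{q'}(x(s)))\big|. \tag{5}
$$

Both arguments of $g_{q'}$ belong to $T_{q'}$.

By (K1), the $q$-gaps lie in $q'$-intervals. Each point belongs to $[u(s),u(s+h)]$ for a set of $s$ of measure at most $h$. Fubini's theorem for the measure $d\phi_{q'1}$ therefore gives

$$
\int_{\text{good}}\big[\Psi_{q'}(x'(s))-\Psi_{q'}(x(s))\big]\,ds\le h\,m_k .
$$

Summing over $q'\ne q$, we find a good $s$ for which all these increments are at most $2Wrm_k/\mu$. Lemma A.2 bounds this by $C_1r^d$. For the Sprecher–Köppen system, Lemma A.3 bounds it by $\exp(-r^{-c})$ for any fixed $0<c<\log_\gamma d$ and small $r$. This proves (3).

For (4), note that $u(s)$ lies in a given interval of length $2b^{-k}$ only for a set of $s$ of measure $O(b^{-\alpha k})$. We can thus choose greedily $N\ge cb^{\alpha k}$ good values $s_i$ whose points $u(s_i)$ are more than $b^{-k}$ apart.

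Fix $q'\ne q$. By (K1), each segment $[x(s_i),x'(s_i)]$ lies in one $q'$-cube, and different segments lie in different cubes. By (K2), their images under $\Psi_{q'}$ are disjoint. The corresponding increments of $g_{q'}$ therefore sum to at most $V$ in absolute value. Averaging (5) over $i$ proves (4). ∎

**Iteration.** Given $\sigma\in(0,1]$, decrease $\bar r$ so that $\theta(r)^\sigma\le r^\sigma/(2A)$ for $r\le\bar r$. Starting from any $r_0\in(0,\bar r]$, put $r_{j+1}=\theta(r_j)$. Then (3) gives

$$
\Omega(r_0)\le\sum_{j<n}A^j\omega(Sg,Cr_j)+A^n\Omega(r_n). \tag{6}
$$

Let $n(t)$ be the first index with $r_n\le1/t$. We claim that

$$
A^{n(t)}\le C_{r_0}L(t)\qquad(t\ge3). \tag{7}
$$

If $\theta(r)=C_1r^d$, the numbers $s_j=C_1^{1/(d-1)}r_j<1$ satisfy $s_{j+1}=s_j^d$. Hence $n(t)\le\log\log t/\log d+O(1)$.

If $\theta(r)=\exp(-r^{-c})$, the numbers $s_j=r_j^{-c/2}$ satisfy $s_{j+1}=\exp(cs_j^2/2)\ge\exp(s_j)$ for large $j$. Hence $n(t)\le\log^*t+O(1)$.

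This proves (7). In both settings we also have $L(t^R)\le C_RL(t)$ for fixed $R\ge1$, and $L(t)=t^{o(1)}$.

### A.4 Proof of Theorem 3.1

Since $f$ is nonconstant, there is an axis-parallel segment $\Gamma\subset\operatorname{int}K$ at whose endpoints $f$ differs. Put

$$
D(x,x')=\max_q|\Psi_q(x)-\Psi_q(x')| .
$$

We first show that

$$
\sup_{x\ne x'\in\Gamma}\frac{|f(x)-f(x')|}{D(x,x')^\sigma}=\infty. \tag{8}
$$

Suppose the supremum is finite. In Setting I, Lemma A.2 then shows that $f$ has derivative zero almost everywhere along $\Gamma$. As $f$ is Lipschitz, it is constant on $\Gamma$, a contradiction.

In Setting II, let $j=\lceil\sqrt k\,\rceil$. Call a level-$k$ cell in $[0,2]$ *exceptional* if the increment of $\psi$ on it exceeds $\gamma^{-\beta(j)}$. At each level $j+1,\dots,k$, such a cell must lie in one of the last two children of the preceding cell. So there are at most $2\gamma^j2^k$ exceptional cells.

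Divide $\Gamma$ into $\gamma^k$ equal pieces. Only $O(\gamma^j2^k)$ of them meet an exceptional cell after one of the shifts $(q-1)a$. On those we use the Hölder bound for $f$. On the others, $D\le2\gamma^{-\beta(j)}$. The difference of $f$ between the endpoints of $\Gamma$ is thus at most

$$
C\gamma^j2^k\gamma^{-\sigma k}+C\gamma^k\gamma^{-\sigma\beta(j)} .
$$

This tends to zero because $\gamma^\sigma>2$ and $\beta(j)\ge2^j-1$. We again have a contradiction, which proves (8).

Now apply Section A.3 with $K'=\Gamma$. Let $\Lambda$ be the $\sigma$-Hölder constant of $f$. Since $f$ is bounded, a large ratio in (8) forces $D$ to be small. We can therefore fix $x,x'\in\Gamma$ with $r_0:=D(x,x')\le\bar r$ and

$$
\kappa:=|f(x)-f(x')|-2W\Lambda(Cr_0)^\sigma>0 .
$$

These choices do not depend on $g$.

Put $\varepsilon=\|f-Sg\|_K$. Then $\omega(Sg,\rho)\le\Lambda\rho^\sigma+2\varepsilon$. Since $A^jr_j^\sigma\le2^{-j}r_0^\sigma$ and $A\ge2$, inequality (6) gives

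$$
\Omega(r_0)\le2\Lambda(Cr_0)^\sigma+A^n\big(2\varepsilon+\Omega(r_n)\big).
$$

On the other hand, $|f(x)-f(x')|\le2\varepsilon+W\Omega(r_0)$. Together these yield

$$
\varepsilon+\Omega(r_n)\ge\frac{\kappa}{4W}A^{-n}\qquad(n\ge0). \tag{9}
$$

Take $n=n(t)$ and use (7). ∎

### A.5 Proof of Theorem 3.4

Fix $\sigma\in(\frac{d-1}d,1)$. We show that a representation with $W<2^{d-1}$ is automatically $\sigma$-Hölder on some box, and that a generic target has no such local representation.

**Step 1: reductions.** Let $f=Sg$ be Lipschitz, with $W<2^{d-1}$ and $\nu$-Hölder outer functions. We may assume $0<\nu<\sigma$.

In the shared case, finitely many restrictions give an interval $I$ with two properties. Each $\phi_q$ is constant or strictly increasing on $I$. Each pair of nonconstant $\phi_q$ is affinely related either on all of $I$ or on no subinterval. On $I^d$, merge affinely related terms and absorb the constant ones. This preserves Hölder continuity of the outer functions. Either $f$ is constant on $I^d$, and the conclusion of Step 4 is trivial, or we have reduced to the nondegenerate case.

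Next, replace each coordinate $x_p$ by $x_p+\sum_q\phi_{qp}(x_p)$. In the new coordinates, $f$ and all the inner functions are Lipschitz. Nondegeneracy is preserved and the outer functions are unchanged.

**Step 2: isolating terms.** Write $x=(y,z)$ with $y\in\mathbb R^{d-1}$. When all the $\phi_{qp}$ with $p<d$ are differentiable at $y_p$, put

$$
a_q(y)=\big(\phi'_{qp}(y_p)\big)_{p<d}.
$$

Say that $y$ *isolates $q$ in $\mathcal A$* if $a_q(y)\ne0$ and no $a_{q'}(y)$ with $q'\in\mathcal A\setminus\{q\}$ is a nonzero multiple of it.

For every nonempty index set $\mathcal A$, every box of values of $y$ contains a point isolating some $q\in\mathcal A$. To see this, choose the coordinates successively among common points of differentiability. First choose $y_1$ so that

$$
\mathcal A_1=\{q\in\mathcal A:\ c_q:=\phi'_{q1}(y_1)\ne0\}
$$

is nonempty. For $2\le p<d$, suppose $\mathcal A_{p-1}$ contains distinct $q,q'$. The Lipschitz function $\phi_{qp}/c_q-\phi_{q'p}/c_{q'}$ is nonconstant, so we can choose $y_p$ where its derivative is nonzero. Partition $\mathcal A_{p-1}$ by the value of $\phi'_{qp}(y_p)/c_q$, and let $\mathcal A_p$ be a smallest class. If $\mathcal A_{p-1}$ is a singleton, keep it.

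Each nontrivial step at least halves the set. Since $W<2^{d-1}$, the set $\mathcal A_{d-1}$ is a singleton, and its member is isolated.

A finite union of nowhere dense sets is nowhere dense. So, on a smaller box, one fixed $q$ is isolated at a dense set of points. Remove that index and repeat. After relabelling, we obtain an open box $B$ on which, for every $q$, a dense set of $y$ isolates $q$ in $\{q,\dots,W\}$.

**Step 3: finite differences.** Apply Lemma A.1 to $B$ and a closed box $K'\subset B$ with nonempty interior. Put $M=W+1$. Let $\omega_M(g_q,r)$ be the $M$-th modulus of smoothness on $T_q$, let $\Omega_M(r)$ be its maximum over $q$, and define $\Omega$ as before.

We claim there is $C_0$ such that, for every $\eta\in(0,1)$ and all $r$ below a threshold depending on $\eta$,

$$
\Omega_M(r)\le C_0\big(r+\Omega(\eta r)\big). \tag{10}
$$

In each window for $q$, fix a point $y\in U'$ isolating $q$ in $\{q,\dots,W\}$. Let $P$ be the set of $q'$ with $a_{q'}(y)=\rho_{q'}a_q(y)$ for some $\rho_{q'}\ne0$. Every member of $P\setminus\{q\}$ is smaller than $q$. Choose $v_1,\dots,v_M\in\mathbb R^{d-1}$ with

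$$
a_q(y)\cdot v_j=1\quad\text{for all }j,\qquad a_{q'}(y)\cdot v_{q'}=0\quad\text{for }q'\notin P .
$$

This is possible because, for $q'\notin P$, the vector $a_{q'}(y)$ is zero or linearly independent of $a_q(y)$. These finitely many choices do not depend on $\eta$.

Suppose $[t-\eta h,\,t+(M+\eta)h]\subset T_q$. Take a window serving $t$, and take $z$ with $\Psi_q(y,z)=t$. Apply the differences $\Delta_{hv_1}\cdots\Delta_{hv_M}$ in the variable $y$ to $f=Sg$. The left side is $O(h)$.

By differentiability and additivity, for small $h$ and every $J\subset\{1,\dots,M\}$,

$$
\Big|\Psi_{q'}\Big(y+h\sum_{j\in J}v_j,z\Big)-\Psi_{q'}(y,z)-h\,a_{q'}(y)\cdot\sum_{j\in J}v_j\Big|\le\eta h,
$$

uniformly in $z$. Both the true and the linearized arguments lie in $T_{q'}$. For $q'\ne q$ this follows from Lemma A.1(a), and for $q'=q$ from the condition on $t$. Linearizing all the arguments thus costs at most $W2^M\Omega(\eta h)$.

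After linearization, the terms outside $P$ vanish. A term $q'\in P$ becomes an $M$-th difference of $g_{q'}$ with step $\rho_{q'}h$. Using $\omega_M(g,\rho h)\le(1+\rho)^M\omega_M(g,h)$, we obtain

$$
|\Delta_h^Mg_q(t)|\le C\Big(h+\Omega(\eta h)+\sum_{q'<q}\omega_M(g_{q'},h)\Big).
$$

If we know only that $[t,t+Mh]\subset T_q$, first move $t$ inward by $\eta h$. This costs another $2^M\Omega(\eta h)$. Taking suprema and inducting on $q$ proves (10).

**Step 4: improving the exponent.** Marchaud's inequality [22, Chapter 2, Theorem 8.1] states that, for $M\ge2$ and continuous $g$ on a compact interval $T$,

$$
\omega(g,r)\le C_M\,r\Big(\int_r^{|T|}\frac{\omega_M(g,s)}{s^2}\,ds+\frac{\|g\|_\infty}{|T|}\Big),\qquad 0<r\le|T| .
$$

For $\delta>0$ put $w_\delta(r)=r^\sigma+\delta r^\nu$. The Hölder assumption makes

$$
H_\delta=\sup_{r>0}\frac{\Omega(r)}{w_\delta(r)}
$$

finite. Note that $w_\delta(\eta r)\le\eta^\nu w_\delta(r)$. Using (10) at small scales and boundedness of $g$ at the others, we get

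$$
\Omega_M(r)\le C_\eta r^\sigma+C_0\eta^\nu H_\delta\,w_\delta(r)\qquad(r>0).
$$

Since $r\int_r^\infty w_\delta(s)s^{-2}\,ds\le w_\delta(r)/(1-\sigma)$, Marchaud's inequality gives

$$
H_\delta\le C'_\eta+\frac{C_MC_0\eta^\nu}{1-\sigma}H_\delta,
$$

with $C'_\eta$ independent of $\delta$. Choose $\eta$ so that the last coefficient is at most $1/2$, and let $\delta\to0$. We conclude that every $g_q$ is $\sigma$-Hölder on $T_q$.

Extend $g_q|_{T_q}$ by constants and return to the original coordinates. On some box, $f$ now has a representation with bounded inner functions and $\sigma$-Hölder outer functions.

**Step 5: counting.** For a rational box $B$ and an integer $R$, let $\mathcal F(B,R)$ consist of the $f\in C^{d-1}([0,1]^d)$ that have a representation on $B$ with $R$ terms, $|\phi_{qp}|\le R$ and $\|g_q\|_{C^\sigma(\mathbb R)}\le R$. It suffices to show that each of these countably many sets is nowhere dense.

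Suppose $\mathcal F(B,R)$ is dense in a ball. Take a uniform grid of $n^d$ points in $B$. Add to the centre of the ball disjoint smooth bumps of height $\pm cn^{1-d}$ at the grid points. For small $c$, independent of $n$, all the resulting functions lie in the ball. Hence $\mathcal F(B,R)$ contains $2^{n^d}$ functions whose grid values are pairwise at distance at least $cn^{1-d}$.

Now classify representations by rounding the inner functions to accuracy $\tau$ at the grid coordinates, and the outer functions to accuracy $\tau^\sigma$ on $\tau\mathbb Z\cap[-dR,dR]$. Two functions in one class differ by at most $C\tau^\sigma$ on the grid. Choose $\tau=c'n^{-(d-1)/\sigma}$ so that this is less than $cn^{1-d}$. The logarithm of the number of classes is

$$
O\big((n+n^{(d-1)/\sigma})\log n\big)=o(n^d),
$$

a contradiction. ∎

### A.6 Proof of Theorem 4.1

Use the intervals $T_q$ of Section A.3 for the given $K'$, and put $O=\max_q\operatorname{osc}(g_q;T_q)$. For $g\in\mathcal M_G$ we have $V\le GO$. Subdividing $T_q$ gives $O\le C\,\Omega(\bar r)$.

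Apply (6) with $r_0=\bar r$, and apply (4) at $r_n$. This yields

$$
O\le CA^n\big(\operatorname{osc}(Sg;K)+r_n^\alpha GO\big).
$$

Take $n=n(G^{2/\alpha})$. By (7), $A^n\le CL(G)$, while $r_n^\alpha G\le1/G$. For large $G$, the last term can be absorbed on the left, giving

$$
O\le CL(G)\operatorname{osc}(Sg;K). \tag{11}
$$

The remaining $G$ are covered by enlarging $C$, since the classes $\mathcal M_G$ are nested. ∎

### A.7 Proof of Theorem 4.2

**Lower bounds.** Use the intervals and the sequence $r_n$ from Section A.4. Let $g\in\mathcal M_G$ have error $\varepsilon$. We may assume $\varepsilon\le1$. Inequality (11) holds for these intervals by the same proof, so $V\le CGL(G)$.

Take $n=n(G^{2/(\alpha\sigma)})$. By (4),

$$
\Omega(r_n)\le\Lambda(Cr_n)^\sigma+2\varepsilon+Cr_n^\alpha GL(G)\le2\varepsilon+\frac{CL(G)}G .
$$

Together with (7) and (9), this gives

$$
3\varepsilon\ge\frac c{L(G)}-\frac{CL(G)}G .
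$$

Both lower bounds follow for large $G$, and then for all $G\ge3$ by monotonicity of $E_G(f)$.

**Upper bound.** We track the size of Kolmogorov's iteration [1, 13]. Put $\varrho=(2d+1)/(2d+2)$, $e_0=f$ and $\epsilon_j=\varrho^j\|f\|_K$. Suppose $\|e_j\|_K\le\epsilon_j$. Choose a large level $k_j$ such that $e_j$ oscillates by at most $\epsilon_j/(2d+2)$ on the intersection of $K$ with each cube.

For each $q$-cube $Q$ meeting $K$, choose $x_Q\in Q\cap K$, and set

$$
g_q^{(j)}=\frac{e_j(x_Q)}{d+1}\quad\text{on }\Psi_q(Q).
$$

Interpolate linearly between these disjoint intervals and extend by constants. The result is bounded by $\epsilon_j/(d+1)$ and has $O(\gamma^{dk_j})$ linear pieces. By Lemma A.3, its Lipschitz constant is at most $C\epsilon_j\gamma^{d\beta(k_j)}$.

By (K1), each $x\in K$ lies in a $q$-cube for at least $d+1$ values of $q$. The sum of $d+1$ such terms is within $\epsilon_j/(2d+2)$ of $e_j(x)$. The other $d$ terms contribute at most $d\epsilon_j/(d+1)$. Thus $e_{j+1}=e_j-Sg^{(j)}$ satisfies $\|e_{j+1}\|_K\le\epsilon_{j+1}$.

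If the levels increase, $e_{j+1}$ is Hölder with exponent $\log_\gamma2$ and constant at most $C\gamma^{d\beta(k_j)}\le C\gamma^{2d^{k_j}}$. Since $k_j\ge j$, the next oscillation requirement is met by

$$
k_{j+1}=R\,d^{k_j}
$$

for a sufficiently large fixed integer $R$.

The sum of the corrections through step $j$ has at most $G_j=C\gamma^{dk_j}$ linear pieces and error at most $\epsilon_{j+1}$. With $s_j=2k_j\log d$, we have $s_{j+1}=2R(\log d)e^{s_j/2}\le e^{s_j}$ for large $j$. Hence $\log^*G_j\le j+O(1)$. For large $G$, choosing $j=\log^*G-O(1)$ with $G_j\le G$ proves the upper bound. Bounded $G$ is covered by taking $g=0$ and enlarging $C$. ∎

### A.8 Proof of Corollary 4.3

Consider a univariate $\mathrm{ReLU}^\ell$ network with $N$ neurons, and process the neurons in topological order. On each existing piece, the next preactivation is a polynomial of degree at most $\ell^N$. It splits that piece into at most $\ell^N+1$ parts. The output therefore has at most $G=(\ell^N+1)^{N+1}$ monotone pieces, and $\log^*G\le\log^*N+O(1)$. Theorem 4.2 gives

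$$
\log^*N\ge\frac{\log(1/\varepsilon)}{\log(2d)}-O(1).
$$

By [18, Theorem 3.3], a KAN of width $w$, depth $D$ and grid size $n$, with degree-$\ell$ splines and no SiLU term, is represented by a $\mathrm{ReLU}^\ell$ network of width $(n+2\ell+1)w^2$ and depth at most $2D$. This polynomial change of size alters $\log^*$ by $O(1)$, so the lower bound transfers.

Finally, a linear spline with $G$ pieces is a ReLU network with $O(G)$ neurons. The upper bound of Theorem 4.2 thus gives $\log^*N(\varepsilon)=O(\log(1/\varepsilon))$. ∎
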